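\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ot}{\widetilde O_P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bib}{\par\smallskip\noindent\hangindent=1cm\hangafter=1 }

\begin{document}

\centerline{\Large\bf Model-Free Asymptotics for Mixed}
\vskip2mm
\centerline{\Large\bf Models with Crossed Random Effects}
\vskip5mm
\centerline{Claude. Autonomous unpublished manuscript}
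\vskip6mm
\centerline{\large\bf Abstract}
\vskip3mm

We determine when the standard errors of a mixed model with crossed random effects remain correct although the model is wrong. Subjects and items are sampled at random, and no form is assumed for their influence on the responses, predictors or cell counts. For Gaussian, logistic and Poisson working models with crossed random slopes we obtain an explicit linear expansion of the global maximum likelihood estimator. The model-based variance of a fixed effect is correct under all such departures if and only if a balance equation holds. Linear models with a full set of random slopes satisfy this equation in balanced designs. Logistic and Poisson models do not. For counterbalanced experiments we prove that the ordinary Wald interval from the maximal linear mixed model is asymptotically valid under every fixed pattern of subject-by-item interaction. This includes singular fits and cases where the estimator is not asymptotically normal.

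\medskip\noindent
\textit{Keywords:} Exchangeable arrays, maximal random effects structure, misspecification, random slopes.

\section{Introduction}

Mixed models with crossed random effects are the usual tool for regression when each response belongs to both a \emph{subject} and an \emph{item}, and the conclusions are meant to extend to new subjects and new items. Clark (1973) argued that both must be treated as sampled, and Baayen \textit{et al.} (2008) made likelihood-based fitting routine in psycholinguistics. Barr \textit{et al.} (2013) recommended the \emph{maximal} model, which has every random slope that the design permits. Matuschek \textit{et al.} (2017) replied that this can cost power. Both positions rest largely on simulations from Gaussian mixed models. In practice subjects and items interact, error variances differ between conditions, and the pattern of observed cells may be informative. Whether the reported standard errors survive these departures is the topic of this article.

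Existing likelihood theory for crossed effects assumes that the model is essentially right. Jiang, Wand \& Ghosh (2024), our starting point, treat Gaussian models with crossed random slopes. With $m$ subjects and $m'$ items, they find that fixed effects partnered by random effects have asymptotic covariance $\Sigma/m+\Sigma'/m'$, and that the other fixed effects converge much faster. They note the resemblance to nested models and explain it heuristically through an approximate Sylvester equation $VX\approx X\Lambda$. Lyu \textit{et al.} (2024) drop normality in balanced random intercept models, but require mutually independent row, column, interaction and error terms. Jiang (2025) proves asymptotic normality for correctly specified crossed models with non-Gaussian responses. Ekvall \& Bottai (2025) obtain score-based inference near singular covariance matrices in the Gaussian model. For nested data, Gao \textit{et al.} (2026) allow non-normal random intercepts in generalized linear mixed models.

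Here the mixed model is used only to define the estimator. Our three results are as follows.
\begin{itemize}
\item Theorem \ref{th:lin} gives the influence functions of the estimators of all parameters. They contain terms that are absent when the model is right.
\item Theorem \ref{th:iff} gives a necessary and sufficient condition for the model-based Wald interval to be robust. The condition is a population form of the Sylvester equation of Jiang \textit{et al.} (2024).
\item Theorem \ref{th:max} justifies the recommendation of Barr \textit{et al.} (2013) for counterbalanced experiments, with no Gaussian, additivity or non-singularity assumption. It also shows that superfluous random slopes cost nothing asymptotically.
\end{itemize}

The closest model-free work is in econometrics. Juodis (2025) studies the linear two-way \emph{fixed} effects estimator under misspecification and finds slow rates and non-normal limits. Menzel (2021) describes the non-normal limits of means of two-way arrays. Davezies \textit{et al.} (2025) obtain valid tests by taking the largest of the one-way and two-way cluster-robust variances; the two-way variance is due to Cameron \textit{et al.} (2011). These articles construct new inferential procedures. They do not treat the marginal likelihood, crossed random slopes, or the standard errors that a mixed model itself reports.

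Section \ref{sec:model} describes the data and the working model. The theorems are in Section \ref{sec:res}. Section \ref{sec:diff} explains why nested and crossed models differ in robustness, Section \ref{sec:util} discusses statistical utility, and Section \ref{sec:conc} concludes. The supplement that follows the references contains the proofs.

\section{Data Description and Maximum Likelihood Estimation}\label{sec:model}

Let $\xi_i$ $(1\le i\le m)$, $\eta_j$ $(1\le j\le m')$ and $\zeta_{ij}$ be three independent families of independent and identically distributed random elements. They represent unobserved subject traits, item traits and cell noise. For a fixed unknown function $F$, the data in cell $(i,j)$ are
\begin{equation}\label{eq:data}
(X_{ij},Y_{ij})=F(\xi_i,\eta_j,\zeta_{ij}),\qquad X_{ij}=[X_{Aij}\ \ X_{Bij}].
\end{equation}
Here $Y_{ij}$ is $n_{ij}\times1$, $X_{Aij}$ is $n_{ij}\times d_A$ and $X_{Bij}$ is $n_{ij}\times d_B$. This is the general form of a dissociated, separately exchangeable array (Aldous, 1981). The count $n_{ij}\ge0$ is part of the value of $F$, so missingness may be informative. To allow sparse tables, each cell is then recorded with probability $\rho\in(0,1]$, independently of everything else. The value of $\rho$ may depend on $m$. Put
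\[
k=\rho m',\qquad k'=\rho m,\qquad N=mk=m'k'.
\]
Symbols without the subscripts $i,j$ refer to a generic cell of (\ref{eq:data}).

The working model conditions on the predictors and has independent effects $U_i\sim N(0,\Sigma)$ and $U_j'\sim N(0,\Sigma')$. Given these effects, the responses are independent, with natural parameters
\begin{equation}\label{eq:model}
\theta_{ij}=X_{Aij}(\beta_A+U_i+U'_j)+X_{Bij}\beta_B
\end{equation}
and log-density $\{y\theta-b(\theta)\}/\sigma^2$ plus a term free of $\theta$. We treat $b(\theta)=\theta^2/2$ (Gaussian), $\log(1+e^\theta)$ (logistic) and $e^\theta$ (Poisson). In the last two cases $\sigma^2=1$. Dots denote derivatives of $b$, applied entrywise. The model is \emph{maximal} if $d_B=0$.

Let $L(\psi)$ be the exact marginal likelihood of $\psi=(\beta_A,\beta_B,\Sigma,\Sigma',\sigma^2)$. The estimator $\wh\psi$ is any global maximizer of $L$, with $\Sigma$ and $\Sigma'$ ranging over all positive semi-definite matrices.

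Its target is the best additive approximation to the population. This consists of a vector $\beta^*$ and mean-zero functions $u(\xi)$ and $u'(\eta)$ such that, with
\[
\theta^*=X_A(\beta_A^*+u+u')+X_B\beta_B^*\quad\text{and}\quad r=Y-\dot b(\theta^*),
\]
we have
\begin{equation}\label{eq:proj}
E(X_A^Tr\mid\xi)=0,\qquad E(X_A^Tr\mid\eta)=0,\qquad E(X_B^Tr)=0.
\end{equation}
The other components of the target $\psi^*$ are $\Sigma_*=\Cov(u)$, $\Sigma'_*=\Cov(u')$ and, in the Gaussian case, $\sigma_*^2=E|r|^2/E(n)$. Put $W=\diag\{\ddot b(\theta^*)\}$.

\section{Asymptotic Normality and Validity Results}\label{sec:res}

\subsection{The General Expansion}

The first two theorems use the following assumptions, in which $K\ge1$ and $\epsilon_0>0$ are constants.
\begin{itemize}
\item[(A1)] $m\ge m'$, $m\to\infty$ and $k\ge m^{\epsilon_0}\sqrt{m'}$.
\item[(A2)] Almost surely $n\le K$, the rows of $X$ have norm at most $K$, and $E(X^TX\mid\xi,\eta)\succeq I/K$. The responses lie in the sample space of the working family and have moments of all orders.
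\item[(A3)] Equations (\ref{eq:proj}) have a square integrable solution with $\Sigma_*$ and $\Sigma_*'$ non-singular. In the Gaussian case $\sigma_*^2>0$. In the other cases $Ee^{s|u|}$ and $Ee^{s|u'|}$ are finite for all $s$.
\end{itemize}
In the Gaussian case the solution exists automatically and has moments of all orders, by Lemma \ref{lem:rep} of the supplement.

For symmetric matrices $M$ and $M'$, consider the general linear function of the parameters
\[
T(\psi)=c_A^T\beta_A+c_B^T\beta_B+\tr(M\Sigma)+\tr(M'\Sigma')+c_\sigma\sigma^2,
\]
with $c_\sigma=0$ outside the Gaussian case. By Lemma \ref{lem:rep} there is a unique vector of the form $z=X_A\{a(\xi)+a'(\eta)\}+X_B\gamma$ such that
\begin{equation}\label{eq:rep}
E(X_A^TWz\mid\xi)=c_A+2Mu,\qquad E(X_A^TWz\mid\eta)=c_A+2M'u',\qquad E(X_B^TWz)=c_B.
\end{equation}
Define $\chi=z^Tr+c_\sigma(|r|^2-n\sigma_*^2)/E(n)$ and
\begin{align*}
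\varphi(\xi)&=c_A^Tu+u^TMu-\tr(M\Sigma_*)+E(\chi\mid\xi),\\
\varphi'(\eta)&=c_A^Tu'+u'^TM'u'-\tr(M'\Sigma'_*)+E(\chi\mid\eta).
\end{align*}
We write $\Ot(x)$ for a quantity that is $O_P(m^\epsilon x)$ for every $\epsilon>0$.

\begin{theorem}\label{th:lin}
Assume (A1)--(A3). Then $\wh\psi$ exists with probability tending to one, and
\[
T(\wh\psi)-T(\psi^*)=\frac1m\sum_{i=1}^m\varphi(\xi_i)+\frac1{m'}\sum_{j=1}^{m'}\varphi'(\eta_j)+\Ot(1/k).
\]
Let $v=\Var(\varphi)/m+\Var(\varphi')/m'$. If $\liminf m'v>0$, then $\{T(\wh\psi)-T(\psi^*)\}/\sqrt v$ converges in distribution to $N(0,1)$.
\end{theorem}

We make three remarks on Theorem \ref{th:lin}.
\begin{enumerate}
\item If the working model is right then $E(\chi\mid\xi,\eta)=0$. For comparable $m$ and $m'$ we recover the covariances of Jiang \textit{et al.} (2024) for $\wh\beta_A$, $\wh\Sigma$ and $\wh\Sigma'$. The linear terms for $\wh\beta_B$ and $\wh\sigma^2$ then vanish, and the theorem gives only a rate for them.
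\item Otherwise the terms involving $\chi$ need not vanish. The fast rates of $\wh\beta_B$ and $\wh\sigma^2$ can then be lost, as Juodis (2025) found for fixed effects slopes.
\item When $m=m'$, (A1) requires only about $m^{3/2+\epsilon_0}$ of the $m^2$ cells to be recorded. Our cell counts and predictors are bounded, whereas Jiang \textit{et al.} (2024) let the counts diverge.
\end{enumerate}

\subsection{A Necessary and Sufficient Condition for Robustness}

Fix $c=(c_A,c_B)\ne0$ and $\alpha\in(0,1)$. The model-based interval for $c^T\beta^*$ is
\begin{equation}\label{eq:wald}
c^T\wh\beta\pm\Phi^{-1}(1-\alpha/2)\sqrt{\wh v}.
\end{equation}
In this subsection $\wh v$ is any non-negative statistic that agrees to leading order with the formula of Jiang \textit{et al.} (2024):
\begin{equation}\label{eq:vhat}
\wh v=c_A^T(\wh\Sigma/m+\wh\Sigma'/m')c_A+o_P(1/m).
\end{equation}
In the Gaussian case the usual generalized least squares variance has this property; see Section \ref{sec:pf2}.

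Given a law satisfying (A2) and (A3), let $\mathcal P$ be the class of all such laws that share its distribution of $(\xi,\eta,X)$ and its additive approximation $(\beta^*,u,u')$. Thus the design and the target are held fixed while the departure from the model varies. Consider the condition
\begin{itemize}
\item[(S)] There is a constant vector $\lambda$ such that, almost surely,
\[
E(X_A^TWX_A\mid\xi)\lambda=E(X_A^TWX_A\mid\eta)\lambda=c_A\quad\text{and}\quad E(X_B^TWX_A)\lambda=c_B.
\]
\end{itemize}

\begin{theorem}\label{th:iff}
Assume (A1)--(A3) and $m'/m\to\nu>0$.
\begin{itemize}
\item[(a)] If (S) holds, the coverage of (\ref{eq:wald}) tends to $1-\alpha$ under every law in $\mathcal P$.
\item[(b)] If (S) fails, the coverage tends to a limit below $1-\alpha$ under some law in $\mathcal P$. In the Gaussian case this limit can be made arbitrarily small.
\item[(c)] (S) holds for all $c$ if and only if the model is maximal and both $E(X^TWX\mid\xi)$ and $E(X^TWX\mid\eta)$ are constant.
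\item[(d)] In the logistic and Poisson cases, if $X$ is independent of $(\xi,\eta)$ and $u$ has support $\mathbb R^{d_A}$, then (S) fails for every $c\ne0$.
\end{itemize}
\end{theorem}

Some consequences are:
\begin{enumerate}
\item A fixed effect without a random slope is never robust, because $c_A=0$ forces $\lambda=0$.
\item In the Gaussian case $W=I$, so (S) concerns the design alone. If the design is independent of the traits and the model is maximal, then $\Sigma/m+\Sigma'/m'$ is the right covariance for every response law satisfying (A2) and (A3).
\item Maximality is not enough if some kinds of subjects or items are observed more often than others. For binary and count responses, maximality and a complete randomized design together are not enough.
\end{enumerate}

\subsection{Counterbalanced Experiments}

Assumption (A3) excludes a treatment whose effect does not vary, and hence a treatment with no effect at all. We now remove this restriction for designed experiments analyzed with the maximal Gaussian model. Write $d=d_A$. The following assumptions replace (\ref{eq:data}) and (A1)--(A3).
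\begin{itemize}
\item[(B1)] The $X_{ij}$ are non-random, with $0\le n_{ij}\le K$ and rows of norm at most $K$. Each subject has $k$ observations and each item has $k'$, so that $N=mk=m'k'$. For all $i$ and $j$,
\[
\sum_jX_{ij}^TX_{ij}=kI\quad\text{and}\quad\sum_iX_{ij}^TX_{ij}=k'I.
\]
Also $m\ge m'$ and $k\to\infty$.
\item[(B2)] $Y_{ij}=X_{ij}\tau(\xi_i,\eta_j)+\varepsilon_{ij}$, where $\varepsilon_{ij}$ is a cell-specific function of $(\xi_i,\eta_j,\zeta_{ij})$ and
\[
E(\varepsilon_{ij}\mid\xi_i,\eta_j)=0,\quad\Cov(\varepsilon_{ij}\mid\xi_i,\eta_j)\succeq I/K,\quad E|\varepsilon_{ij}|^4\le K,\quad E|\tau|^4\le K.
\]
These functions may depend on $m$. With $\beta^*=E\tau$, $u=E(\tau\mid\xi)-\beta^*$ and $u'=E(\tau\mid\eta)-\beta^*$, we have $E(x^Tu)^4\le K\{E(x^Tu)^2\}^2$ for all $x$, and likewise for $u'$.
\end{itemize}
The last condition is automatic, for some $K$, when $\tau$ does not depend on $m$. In (B1), any fixed positive definite matrix in place of $I$ can be reduced to $I$ by recoding the predictors. Latin square designs, in which every subject and every item appears equally often in each condition, satisfy (B1). When the predictors indicate the conditions, the mean response in (B2) is an unrestricted function of subject, item and condition.

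In this setting let $X$ and $Y$ denote the stacked data, and let $V$ be the working covariance matrix of $Y$. The reported covariance matrix of $\wh\beta$ is $\wh\Omega=(X^T\wh V^{-1}X)^{-1}$. Put
\[
s=k\Var(c^Tu)\quad\text{and}\quad s'=k'\Var(c^Tu').
\]

\begin{theorem}\label{th:max}
Assume (B1) and (B2), and fit the maximal Gaussian model by maximum likelihood or restricted maximum likelihood. Let $p_m$ be the coverage probability of (\ref{eq:wald}) with $\wh v=c^T\wh\Omega c$.
\begin{itemize}
\item[(a)] If $\tau$ does not depend on $m$, then $\liminf p_m\ge1-\alpha$. More generally, this holds whenever $\min(s,s')\to0$ or $\max(s,s')\to\infty$.
\item[(b)] Suppose that $\max(s,s')\to\infty$. Alternatively, suppose that $\tau=\beta^*+u+u'$ and that $\Cov(\varepsilon_{ij}\mid\xi_i,\eta_j)=\sigma_0^2I$ for a constant $\sigma_0^2$. In either case $p_m\to1-\alpha$, and $\wh v/\Var(c^T\wh\beta)\to1$ in probability.
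\end{itemize}
\end{theorem}

Our remarks on Theorem \ref{th:max} are:
\begin{enumerate}
\item There is no condition on $m/m'$, on the connectivity of the design, or on the ranks of $\Cov(u)$ and $\Cov(u')$. The number $k$ may grow arbitrarily slowly.
\item Part (a) does not come from asymptotic normality. Take a complete table with $X_{ij}=1$, $\tau=\xi\eta$, and standard normal traits and errors. Then $\sqrt N\wh\beta$ is distributed as $Z_1Z_2+Z_3$ for independent standard normal $Z_1,Z_2,Z_3$.
\item Let $S\vee\sigma^2$ be the matrix $S$ with its eigenvalues raised to at least $\sigma^2$. The proof shows that, in the positive semi-definite order,
\begin{equation}\label{eq:mech}
N\wh\Omega=\{1+o_P(1)\}\,(S\vee\wh\sigma^2+S'\vee\wh\sigma^2-\wh\sigma^2I).
\end{equation}
Here $S$ and $S'$ are by-subject and by-item mean square matrices, defined in Section \ref{sec:pf3}. The constraints that produce singular fits thus make the reported variance dominate both one-way variances. Davezies \textit{et al.} (2025) impose a domination of this kind by construction.
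\item The second case of (b) allows slope variances that are zero or tend to zero at any rate. The interval then has the same asymptotic length as one that uses the true variance components.
\item Some condition on $(s,s')$ is needed in (a), so validity is not uniform over all laws. Take two conditions, coded by $\sqrt2$ times their indicators, with independent errors of variances $1/2$ and $3/2$. Let $\tau$ be additive with $k\Cov(u)=k'\Cov(u')=\diag(1/2,0)$. Then (\ref{eq:mech}) gives $N\wh\Omega_{11}\to1$, whereas $N\Var(\wh\beta_1)=3/2$.
\end{enumerate}

\section{Explanation of Nested/Crossed Robustness Differences}\label{sec:diff}

\subsection{The Nested Case}

In a maximal nested model the likelihood $L_i$ of group $i$ is a Gaussian convolution in $\beta$. It therefore solves the heat equation $\partial L_i/\partial\Sigma=\frac12\nabla_\beta^2L_i$. At an interior maximum, the likelihood equation for $\Sigma$ reads
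\[
-\sum_i\nabla_\beta^2\log L_i=\sum_i(\nabla_\beta\log L_i)(\nabla_\beta\log L_i)^T.
\]
This is the link between random coefficients and the information identity noticed by Chesher (1984). It makes the two matrices in the sandwich formula for $\beta$ agree, for every design and response family. The argument needs the likelihood to factor over groups, and Theorem \ref{th:iff} shows that the resulting robustness does not carry over to crossed models.

\subsection{The Crossed Random Intercept Special Case}

Take the Gaussian model with an intercept only. Suppose that $E(n\mid\xi,\eta)=E(n)\,p(\xi)q(\eta)$, where the activity levels $p$ and $q$ have mean one. Let $\mu(\xi,\eta)$ be the mean response per observation and put $w=\mu-\beta^*-u-u'$. Equations (\ref{eq:proj}) become $E(qw\mid\xi)=E(pw\mid\eta)=0$. For $T=\beta$, substitution into (\ref{eq:rep}) shows that each entry of $z$ is $(1/p+1/q-1)/E(n)$. It follows that
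\[
\beta^*=E\{(p+q-pq)\mu\},\qquad
v=\frac{\Var\{u+p\,E(w\mid\xi)\}}m+\frac{\Var\{u'+q\,E(w\mid\eta)\}}{m'}.
\]
The extra terms arise because the sampled subjects determine the fitted item effects, and conversely. The weights $p+q-pq$ can also be negative, a phenomenon known for two-way fixed effects (de Chaisemartin \& D'Haultf{\oe}uille, 2020).

For example, let $w=\kappa(p-Ep^2)(q-Eq^2)$, with $(p,q)$ independent of $(u,u')$. Then the first numerator of $v$ exceeds its reported value by $\kappa^2\Var(q)^2E\{p^2(p-Ep^2)^2\}$. The excess is unbounded in $\kappa$, and it vanishes when activity is constant.

\subsection{The Role of the Sylvester Equation}

Condition (S) says that $z=X_A\lambda$. To first order the estimator then solves an unweighted estimating equation, and (\ref{eq:proj}) removes the extra terms. For the maximal Gaussian model, Theorem \ref{th:iff}(c) requires all subjects and items to have the same second moments of the predictors. This is the step by which Jiang \textit{et al.} (2024) reach $VX\approx X\Lambda$. Under (B1) their relation is exact:
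\begin{equation}\label{eq:syl}
VX=X\Lambda,\qquad\Lambda=k\Sigma+k'\Sigma'+\sigma^2I.
\end{equation}
Equation (\ref{eq:syl}) is also the condition of Kruskal (1968) for generalized and ordinary least squares to coincide.

\section{Statistical Utility}\label{sec:util}

When (S) fails, Theorem \ref{th:lin} gives a valid interval that needs only repeated fits of the working model. The device is the group $t$-statistic of Ibragimov \& M\"uller (2010). Fix an integer $G\ge2$ dividing $m$ and $m'$. Split the subjects into $G$ equal groups without regard to the data, and likewise the items. Let $T_g$ be the estimate of $T$ from subject group $g$ crossed with item group $g$, and let $\bar T$ be the average of the $T_g$.

\begin{corollary}
Assume (A1)--(A3) and $\liminf m'v>0$. Then the interval
\[
T(\wh\psi)\pm t_{G-1,\,1-\alpha/2}\Big\{\frac1{G(G-1)}\sum_{g=1}^G(T_g-\bar T)^2\Big\}^{1/2}
\]
covers $T(\psi^*)$ with probability tending to $1-\alpha$.
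\end{corollary}

\begin{proof}
The $G$ subtables are independent, and each eventually satisfies (A1) with $\epsilon_0/2$ in place of $\epsilon_0$. By Theorem \ref{th:lin}, the variables $\{T_g-T(\psi^*)\}/\sqrt{Gv}$ converge to independent standard normals. Each subject and each item appears in exactly one subtable, so the expansions also give $T(\wh\psi)=\bar T+o_P(\sqrt v)$.
\end{proof}

For sample size calculations, a one-sided level $\alpha$ test has approximate power $P$ against an effect $\Delta_0$ when
\[
\frac{\Var(\varphi)}m+\frac{\Var(\varphi')}{m'}=\frac{\Delta_0^2}{\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(P)\}^2}.
\]
Under (S) the numerators on the left are $c_A^T\Sigma_*c_A$ and $c_A^T\Sigma_*'c_A$, which a pilot fit estimates even if its model is wrong. For a coefficient without a random slope, a calculation based only on the total number of observations presumes that both numerators vanish.

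\section{Concluding Remarks}\label{sec:conc}

Under a correct model, crossed and nested random effects have similar asymptotics. Under an incorrect one, the crossed model keeps valid standard errors exactly when (S) holds. Several cases lie outside our results. They include predictors that are constant within a subject or an item, designs with a bounded number of observations per subject, and singular covariance matrices in logistic or Poisson models. Theorem \ref{th:max} concerns one contrast at a time, and joint tests with non-normal limits remain open.

\section*{References}

\bib Aldous, D.J. (1981). Representations for partially exchangeable arrays of random variables. \textit{Journal of Multivariate Analysis}, \textbf{11}, 581--598.

\bib Baayen, R.H., Davidson, D.J. \& Bates, D.M. (2008). Mixed-effects modeling with crossed random effects for subjects and items. \textit{Journal of Memory and Language}, \textbf{59}, 390--412.

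\bib Barr, D.J., Levy, R., Scheepers, C. \& Tily, H.J. (2013). Random effects structure for confirmatory hypothesis testing: keep it maximal. \textit{Journal of Memory and Language}, \textbf{68}, 255--278.

\bib Cameron, A.C., Gelbach, J.B. \& Miller, D.L. (2011). Robust inference with multiway clustering. \textit{Journal of Business \& Economic Statistics}, \textbf{29}, 238--249.

\bib Chesher, A. (1984). Testing for neglected heterogeneity. \textit{Econometrica}, \textbf{52}, 865--872.

\bib Clark, H.H. (1973). The language-as-fixed-effect fallacy. \textit{Journal of Verbal Learning and Verbal Behavior}, \textbf{12}, 335--359.

\bib Davezies, L., D'Haultf{\oe}uille, X. \& Guyonvarch, Y. (2025). Analytic inference with two-way clustering. Preprint.

\bib de Chaisemartin, C. \& D'Haultf{\oe}uille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \textit{American Economic Review}, \textbf{110}, 2964--2996.

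\bib Ekvall, K.O. \& Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

\bib Gao, Z., Mo, H. \& Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

\bib Ibragimov, R. \& M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \textit{Journal of Business \& Economic Statistics}, \textbf{28}, 453--468.

\bib Jiang, J. (2025). Asymptotic distribution of maximum likelihood estimator in generalized linear mixed models with crossed random effects. \textit{The Annals of Statistics}, \textbf{53}, 1298--1318.

\bib Jiang, J., Wand, M.P. \& Ghosh, S. (2024). Precise asymptotics for linear mixed models with crossed random effects. arXiv:2409.05066.

\bib Juodis, A. (2025). This shock is different: estimation and inference in misspecified two-way fixed effects panel regressions. \textit{Econometric Theory}.

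\bib Kruskal, W. (1968). When are Gauss--Markov and least squares estimators identical? A coordinate-free approach. \textit{The Annals of Mathematical Statistics}, \textbf{39}, 70--75.

\bib Lyu, Z., Sisson, S.A. \& Welsh, A.H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. \textit{The Annals of Statistics}, \textbf{52}, 2956--2978.

\bib Matuschek, H., Kliegl, R., Vasishth, S., Baayen, H. \& Bates, D. (2017). Balancing Type I error and power in linear mixed models. \textit{Journal of Memory and Language}, \textbf{94}, 305--315.

\bib Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \textit{Econometrica}, \textbf{89}, 2143--2188.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}

\centerline{\Large Supplement for:}
\vskip3mm
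\centerline{\Large\bf Model-Free Asymptotics for Mixed}
\vskip2mm
\centerline{\Large\bf Models with Crossed Random Effects}

\section{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $x^{\otimes2}=xx^T$. The constant $C$ does not depend on $m$ and may change between occurrences. ``W.h.p.'' means with probability tending to one. We write $u_i=u(\xi_i)$ and so on, and bars denote averages. Sums over cells or observations run over the recorded ones, and $n_{\bullet\bullet}$ is the number of recorded observations.

For $\Delta=(\Delta_1,\dots,\Delta_m,\Delta_1',\dots,\Delta'_{m'},\delta)$ put
\[
t_{ij}=X_{Aij}(\Delta_i+\Delta_j')+X_{Bij}\delta,\qquad
\|\Delta\|_p^p=\frac1m\sum_i|\Delta_i|^p+\frac1{m'}\sum_j|\Delta_j'|^p+|\delta|^p.
\]
Let $\cD$ be the subspace on which $\sum_j\Delta_j'=0$. A parameter value and a set of random effects determine the following point of $\cD$, for which $\theta_{ij}=\theta_{ij}^*+t_{ij}$:
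\begin{equation}\label{eq:Delta}
\Delta_i=\beta_A-\beta_A^*+U_i-u_i+(\bar U'-\bar u'),\quad
\Delta_j'=U_j'-u_j'-(\bar U'-\bar u'),\quad\delta=\beta_B-\beta_B^*.
\end{equation}
Put $B(\theta,t)=b(\theta+t)-b(\theta)-\dot b(\theta)t$ and define the convex function
\[
\cL(\Delta)=\sum_{\rm obs}B(\theta^*,t)-\sum_{ij}r_{ij}^Tt_{ij}.
\]
Let $L_0(\sigma^2)$ be the conditional likelihood at $\theta=\theta^*$, and let $E_\psi$ integrate over the working random effects with the data fixed. Then
\[
L(\psi)=L_0(\sigma^2)\,E_\psi e^{-\cL(\Delta)/\sigma^2}.
\]
We write $\Pi$ for the conditional law of the random effects given the data under $\wh\psi$, and also for expectation under that law.

For a scalar or vector $x$ let $h(x)=e^{-|x|}-1+|x|$. This function is convex and 1-Lipschitz. It is comparable to $\min(|x|^2,|x|)$, and $h(x)/|x|^2$ decreases in $|x|$. Consequently
\begin{equation}\label{eq:h}
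h(x+y)\le2h(x)+2h(y),\qquad h(x^Ty)\ge\frac{(x^Ty)^2}{K^2|y|^2}\,h(y)\quad\text{if }|x|\le K.
\end{equation}
All three families satisfy $|\dddot b|\le\ddot b$. The integral form of Taylor's remainder therefore gives
\begin{equation}\label{eq:B}
\ddot b(\theta)h(t)\le B(\theta,t)\le\ddot b(\theta)e^{|t|}t^2,\qquad
|\dot b(\theta+t)-\dot b(\theta)-\ddot b(\theta)t|\le B(\theta,t).
\end{equation}
Put
\[
J(\Delta)=\frac1m\sum_ih(\Delta_i)+\frac1{m'}\sum_jh(\Delta'_j)+h(\delta).
\]
By Jensen's inequality, $J(\Delta)\le R\le1$ implies $\|\Delta\|_1\le C\sqrt R$.

We use two published inequalities. The first is that of Rosenthal (1970): for independent centered $g_l$ and $p\ge2$,
\[
E\Big|\sum g_l\Big|^p\le C_p\Big\{\Big(\sum Eg_l^2\Big)^{p/2}+\sum E|g_l|^p\Big\}.
\]
The second combines symmetrization and contraction (Ledoux \& Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If the $t_l$ are independent bounded random linear forms, the $\varsigma_l$ are independent random signs, and the suprema are over a compact set, then
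\begin{equation}\label{eq:LT}
E\sup\Big|\sum_l\{h(t_l)-Eh(t_l)\}\Big|\le4E\sup\Big|\sum_l\varsigma_lt_l\Big|.
\end{equation}

\section{Lemmas}

The four lemmas in this section assume (A1)--(A3) and are proved in Section \ref{sec:lempf}. The first supplies a Riesz representer, as in semiparametric theory (Newey, 1994).

\begin{lemma}\label{lem:rep}
Let $f(\xi)$ and $f'(\eta)$ have equal means and moments of all orders, and let $f_B$ be a constant vector. There is a unique $z=X_A\{a(\xi)+a'(\eta)\}+X_B\gamma$, with $a$ and $a'$ having moments of all orders, such that
\[
E(X_A^TWz\mid\xi)=f,\qquad E(X_A^TWz\mid\eta)=f',\qquad E(X_B^TWz)=f_B.
\]
In the Gaussian case (A3) is not needed, and $z$ is unique among square integrable solutions.
\end{lemma}

In the Gaussian case, the choice $f=E(X_A^TY\mid\xi)$, $f'=E(X_A^TY\mid\eta)$, $f_B=E(X_B^TY)$ solves (\ref{eq:proj}).

\begin{lemma}\label{lem:sum}
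Let the scalar $g$ and the $n\times1$ vector $w$ be functions of $(\xi,\eta,\zeta)$ with moments of all orders. For every $\epsilon>0$:
\begin{itemize}
\item[(a)] $\max|g_{ij}|=\Ot(1)$ and $E\max_i|\sum_jg_{ij}-kE(g\mid\xi_i)|=O(m^\epsilon\sqrt k)$. The same holds for items, with $k'$ in place of $k$.
\item[(b)] If $Eg=0$, then $N^{-1}\sum g_{ij}=m^{-1}\sum_iE(g\mid\xi_i)+(m')^{-1}\sum_jE(g\mid\eta_j)+O_P(N^{-1/2})$.
\item[(c)] There is a random variable $\Xi$ with $E\Xi=O(m^\epsilon/\sqrt k)$ such that, for all $\Delta$,
\[
\Big|\frac1N\sum w_{ij}^Tt_{ij}-\frac1m\sum_iE(w^TX_A\mid\xi_i)\Delta_i-\frac1{m'}\sum_jE(w^TX_A\mid\eta_j)\Delta_j'-E(w^TX_B)\delta\Big|\le\Xi\|\Delta\|_1.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:loss}
Fix $0<\epsilon<\epsilon_0/2$ and put $R=m^\epsilon/k$. Let $\|\cdot\|_R$ be the norm on $\cD$ with unit ball $\{J\le R\}$. W.h.p., $\inf\cL\ge-m^{1+\epsilon}$, and $\cL(\Delta)\ge m^{1+\epsilon/2}\|\Delta\|_R$ whenever $\|\Delta\|_R\ge1$.
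\end{lemma}

\begin{lemma}\label{lem:post}
W.h.p.\ $L$ attains its maximum, and every maximizer satisfies
\begin{equation}\label{eq:EM}
\wh\Sigma=\frac1m\sum_i\Pi(U_i^{\otimes2})\succeq I/C,\qquad
\wh\Sigma'=\frac1{m'}\sum_j\Pi(U_j'^{\otimes2})\succeq I/C,\qquad 1/C\le\wh\sigma^2\le C.
\end{equation}
Moreover $\Pi(\cL)=\Ot(m)$ and $\Pi(\|\Delta\|_2^2)=\Ot(1/k)$.
\end{lemma}

\section{Proof of Theorem \ref{th:lin}}

\subsection{Linearization of the Likelihood Equations}

By Lemmas \ref{lem:loss} and \ref{lem:post}, w.h.p.\ $\wh\psi$ is an interior point and $\Pi$ has a smooth density bounded by a multiple of a Gaussian density. Since $\dot b$ grows at most exponentially, we may differentiate under the integral and integrate by parts. Integration by parts in $U_i$ gives
\[
\Pi\Big[\sum_jX_{Aij}^T\{Y_{ij}-\dot b(\theta_{ij})\}\Big]=\wh\sigma^2\wh\Sigma^{-1}\Pi(U_i),
\]
and similarly for each item. The likelihood equation for $\beta_B$ is $\Pi[\sum X_{Bij}^T\{Y_{ij}-\dot b(\theta_{ij})\}]=0$.

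Let $(a,a',\gamma)$ solve (\ref{eq:rep}). Multiply these equations by $a_i^T$, $a_j'^T$ and $\gamma^T$ and add them. By (\ref{eq:EM}) and the Cauchy--Schwarz inequality,
\[
\Big|\sum_ia_i^T\wh\Sigma^{-1}\Pi(U_i)\Big|\le\Big(\sum_i|a_i|^2\Big)^{1/2}(m\tr\wh\Sigma^{-1})^{1/2}=O_P(m),
\]
and likewise for items. Hence
\begin{equation}\label{eq:stein}
\Pi\Big[\sum z_{ij}^T\{Y_{ij}-\dot b(\theta^*_{ij}+t_{ij})\}\Big]=O_P(m).
\end{equation}

Lemma \ref{lem:sum}(c) with $w=r$, together with (\ref{eq:proj}) and Lemma \ref{lem:post}, gives $\Pi(\sum r_{ij}^Tt_{ij})=\Ot(N/k)=\Ot(m)$. Since also $\Pi(\cL)=\Ot(m)$, we have $\Pi\{\sum B(\theta^*,t)\}=\Ot(m)$. By (\ref{eq:B}) and $\max|z_{ij}|=\Ot(1)$, equation (\ref{eq:stein}) becomes
\[
\Pi\Big(\sum z_{ij}^TW_{ij}t_{ij}\Big)=\sum z_{ij}^Tr_{ij}+\Ot(m).
\]
Now apply Lemma \ref{lem:sum}(c) with $w=Wz$, and use (\ref{eq:rep}) and $\sum_j\Delta_j'=0$. With $\bar\Delta=m^{-1}\sum_i\Delta_i$, we obtain
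\begin{equation}\label{eq:key}
\Pi\Big(c_A^T\bar\Delta+\frac2m\sum_iu_i^TM\Delta_i+\frac2{m'}\sum_ju_j'^TM'\Delta_j'\Big)+c_B^T\delta=\frac1N\sum z_{ij}^Tr_{ij}+\Ot(1/k).
\end{equation}

\subsection{Conversion to the Model Parameters}

A shift of $\beta_A$ is equivalent to a common shift of the means of the $U_i$, or of the $U_j'$. The likelihood equation for $\beta_A$ therefore gives $\Pi(\bar U)=\Pi(\bar U')=0$. By (\ref{eq:Delta}),
\begin{equation}\label{eq:bA}
\wh\beta_A-\beta_A^*=\bar u+\bar u'+\Pi(\bar\Delta).
\end{equation}

Next, $U_i-\bar U=u_i-\bar u+\Delta_i-\bar\Delta$, $\bar u=O_P(m^{-1/2})$ and $k\le m'\le m$. So Lemma \ref{lem:post} gives
\begin{equation}\label{eq:Sig}
\wh\Sigma=\frac1m\sum_i\big\{u_i^{\otimes2}+\Pi(u_i\Delta_i^T+\Delta_iu_i^T)\big\}+\Pi(\bar U^{\otimes2})+\Ot(1/k).
\end{equation}
We claim that $\Pi(\bar U^{\otimes2})$ is negligible. The point $\Delta$ depends on the random effects only through their deviations from their averages and through $\Theta=\bar U+\bar U'$. Thus the conditional law of $\bar U$ given $\Theta$ is the same under $\Pi$ as before conditioning on the data. With $A=\wh\Sigma/m$ and $A'=\wh\Sigma'/m'$, it has mean $A(A+A')^{-1}\Theta$ and covariance at most $A$. Also
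\[
\|A(A+A')^{-1}\|^2\le\|A\|\,\|A^{-1}\|\le C\|\wh\Sigma\|\quad\text{and}\quad\Theta=\bar\Delta-\Pi(\bar\Delta).
\]
It follows that $\|\Pi(\bar U^{\otimes2})\|=\|\wh\Sigma\|\,\Ot(1/k)$. Substitution into (\ref{eq:Sig}) gives $\|\wh\Sigma\|=O_P(1)$, and hence $\Pi(\bar U^{\otimes2})=\Ot(1/k)$. The same argument applies to $\wh\Sigma'$.

In the Gaussian case the likelihood equation for $\sigma^2$ is $n_{\bullet\bullet}\wh\sigma^2=\sum|r_{ij}|^2+2\Pi(\cL)$. By Lemmas \ref{lem:sum}(b) and \ref{lem:post},
\begin{equation}\label{eq:sig}
\wh\sigma^2-\sigma_*^2=\frac1{NE(n)}\sum(|r_{ij}|^2-n_{ij}\sigma_*^2)+\Ot(1/k).
\end{equation}

Combine (\ref{eq:key})--(\ref{eq:sig}) and apply Lemma \ref{lem:sum}(b) to $\chi$, which has mean zero by (\ref{eq:proj}). This gives the stated expansion. By (A1) its remainder is $o_P(1/\sqrt{m'})$. The central limit theorem for the two independent averages completes the proof.\qed

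\section{Proof of Theorem \ref{th:iff}}\label{sec:pf2}

Take $T=c^T\beta$. By Theorem \ref{th:lin} and (\ref{eq:vhat}), $m'\wh v$ converges in probability to
\[
v_0=\nu\Var(c_A^Tu)+\Var(c_A^Tu').
\]
Also $\sqrt{m'}\,c^T(\wh\beta-\beta^*)$ has a centered normal limit with variance
\[
v_1=\nu\Var\{c_A^Tu+E(z^Tr\mid\xi)\}+\Var\{c_A^Tu'+E(z^Tr\mid\eta)\}.
\]

\textit{Part (a).} Under (S) we have $z=X_A\lambda$ and $c_A\ne0$. Then (\ref{eq:proj}) gives $v_1=v_0>0$ for every law in $\mathcal P$.

\textit{Part (b).} If (S) fails, then $\gamma\ne0$ or one of $a$ and $a'$ is not constant. Take $C_1$ large. Let $\phi(\xi)$ be a bounded, non-zero, mean-zero function that vanishes when $|u|>C_1$, and let $\mathcal E=\{|u'|+|a'|\le C_1\}$. Define $g=(g_A,g_B)$ by
\[
\begin{array}{lll}
g_A=0,&g_B=\gamma\,\phi(\xi)1_{\mathcal E},&\text{if }\gamma\ne0,\\[1mm]
g_A=\phi(\xi)\{a'-E(a'\mid\mathcal E)\}1_{\mathcal E},&g_B=0,&\text{if $\gamma=0$ and $a'$ is not constant.}
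\end{array}
\]
In the remaining case interchange subjects and items. Then $E(g_A\mid\xi)=E(g_A\mid\eta)=0$ and $Eg_B=0$. In both displayed cases $E\{(a+a')^Tg_A+\gamma^Tg_B\mid\xi\}$ is a positive multiple of $\phi$.

Put $H=E(X^TWX\mid\xi,\eta)$. Given $(\xi,\eta,X)$, draw independent responses from the working family, with unit dispersion and mean vector
\[
\dot b(\theta^*)+\kappa\,WXH^{-1}g.
\]
The vector $H^{-1}g$ is bounded. So these means are admissible for small $|\kappa|$, and for all $\kappa$ in the Gaussian case. Since $E(X^Tr\mid\xi,\eta)=\kappa g$, the new law belongs to $\mathcal P$. Its value of $v_1$ is a quadratic in $\kappa$ with positive leading coefficient, equal to $v_0$ at $\kappa=0$. Hence $v_1>v_0$ for at least one of $\pm\kappa$, and $v_1\to\infty$ as $|\kappa|\to\infty$. The limiting coverage is $2\Phi\{\Phi^{-1}(1-\alpha/2)\sqrt{v_0/v_1}\}-1$, which proves (b).

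\textit{Part (c).} If $d_B>0$, then (S) fails for $c_A=0$ and $c_B\ne0$. If $d_B=0$, then (S) holds for all $c$ exactly when the two conditional expectations have a common constant inverse. They have the same mean, so this is equivalent to both being constant.

\textit{Part (d).} Let $x_A$ and $x$ denote corresponding rows of $X_A$ and $X$. By continuity and the support assumption, (S) implies that
\[
\kappa\mapsto E\sum_{\rm rows}(x_A^T\lambda)^2\,\ddot b(x^T\beta^*+x_A^Tu'+\kappa\,x_A^T\lambda)
\]
is constant. If $\lambda\ne0$, this function is positive. It tends to zero as $\kappa\to\infty$ in the logistic case, and is strictly convex in the Poisson case. So $\lambda=0$, and hence $c=0$.\qed

\medskip
We also verify (\ref{eq:vhat}) for the Gaussian generalized least squares covariance. By (\ref{eq:rsc}) below, $h(t)\le t^2$ and homogeneity, w.h.p.\ $\sum|t_{ij}|^2\ge N\|\Delta\|_1^2/C$ on $\cD$. So least squares with the effects treated as fixed estimates $(\beta_A+\bar U+\bar U',\beta_B)$ with working error covariance $O(\sigma^2/N)$. By the Gauss--Markov theorem, the generalized least squares covariance is at most $\diag(\Sigma/m+\Sigma'/m',0)+O(\sigma^2/N)$. It is at least the first of these terms, because $V\succeq X_A(\Sigma/m+\Sigma'/m')X_A^T$ for the stacked predictors.

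\section{Proof of Theorem \ref{th:max}}\label{sec:pf3}

The plan is to discard a subspace of dimension $o(m')$ that every working covariance matrix of the random effects preserves. On its complement the likelihood is close to that of two separate balanced one-way models.

\subsection{Exact Formulae}

Put $e_{ij}=Y_{ij}-X_{ij}(\beta^*+u_i+u_j')$. Then $E(e_{ij}\mid\xi_i)=E(e_{ij}\mid\eta_j)=0$. Distinct cells are therefore uncorrelated, and $I/K\preceq\Cov(e)\preceq CI$. Let $Z$ map $(x_1,\dots,x_m,x_1',\dots,x'_{m'})$ to the vector with blocks $X_{ij}(x_i/\sqrt k+x_j'/\sqrt{k'})$. Let $\omega$ have blocks $\sqrt k\,u_i$ and $\sqrt{k'}\,u_j'$. Define
\[
A=k\Sigma+\sigma^2I,\quad A'=k'\Sigma'+\sigma^2I,\quad\bA=\diag(I_m\otimes A,\ I_{m'}\otimes A'),\quad\bG=\bA-\sigma^2I.
\]
Then $Y-X\beta^*=Z\omega+e$ and $V=Z\bG Z^T+\sigma^2I$. Let $\bA_*$ be built in the same way from $A_*=k\Cov(u)+I$ and $A_*'=k'\Cov(u')+I$.

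Assumption (B1) gives (\ref{eq:syl}), and hence
\[
\wh\beta=X^TY/N=\beta^*+\bar u+\bar u'+X^Te/N,\qquad N\wh\Omega=\wh\Lambda=\wh A+\wh A'-\wh\sigma^2I.
\]
Let $P_Z$ project onto the range of $Z$. Put ${\rm RSS}=|(I-P_Z)e|^2$ and $|x|_V^2=x^TV^{-1}x$. Maximum likelihood minimizes
\begin{equation}\label{eq:crit}
\log\det V+{\rm RSS}/\sigma^2+|P_Z(Y-X\beta)|_V^2.
\end{equation}
Restricted maximum likelihood minimizes (\ref{eq:crit}) minus $\log\det\Lambda$.

Each cell is independent of all but $k+k'$ non-empty cells, so $\Var(|e|^2/N)\le C/m'\to0$. Also $E|P_Ze|^2\le Cm=o(N)$. Thus ${\rm RSS}/N=E|e|^2/N+o_P(1)$, and w.h.p.\ ${\rm RSS}\ge N/(2K)$.

The eigenvalues of $V$ are at least $\sigma^2$, and $V$ acts as $\Lambda$ on the range of $X$. Its trace on the orthogonal complement is $(m-1)k\tr\Sigma+(m'-1)k'\tr\Sigma'+(N-d)\sigma^2$. So both criteria diverge when $\sigma^2\to0$ or a variance parameter diverges, and minimizers exist. Rescaling $V$ shows that $|Y-X\wh\beta|_{\wh V}^2$ equals $N$, or $N-d$ for the restricted estimator. Hence
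\[
{\rm RSS}/N\le\wh\sigma^2\le|Y-X\beta^*|^2/(N-d).
\]
Both $\wh\sigma^2$ and $1/\wh\sigma^2$ are therefore $O_P(1)$. From now on $\sigma^2=\wh\sigma^2$.

\subsection{Removal of a Small Invariant Subspace}

Let $\Gamma=Z^TZ$. By (B1), $0\preceq\Gamma\preceq2I$, and the only non-zero blocks of $\Gamma-I$ are the subject--item blocks $X_{ij}^TX_{ij}/\sqrt{kk'}$. So $\Gamma-I$ has rank at most $2m'd$, and squared Frobenius norm at most $CN/(kk')=Cm'/k$. Put $\epsilon=k^{-1/4}$. Let $\cB_0$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues outside $[1-\epsilon,1+\epsilon]$. Then $\dim\cB_0\le Cm'/\sqrt k$.

Call a subspace \emph{stable} if it has the form $(\mathcal U\otimes\mathbb R^d)\oplus(\mathcal U'\otimes\mathbb R^d)$ with $\mathcal U\subset\mathbb R^m$ and $\mathcal U'\subset\mathbb R^{m'}$. The projection onto a stable subspace commutes with every $\bA$. A subspace of dimension $p$ lies in a stable one of dimension at most $2d^2p$. To see this, view each basis vector as a pair of matrices with $d$ columns, and take the spans of those columns.

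Let $\cB$ be the smallest stable subspace containing $\cB_0$ and $(1_m\otimes\mathbb R^d)\oplus0$. Let $\cC$ be the smallest stable subspace containing $\cB$ and the range of $\Gamma-I$. Denote their projections by $P$ and $P_{\cC}$. Then $\dim\cB=o(m')$ and $\dim\cC=O(m')$. Moreover $\Gamma=I$ on $\cC^\perp$, and for $x\in\cB^\perp$ and $\epsilon\le1/2$,
\begin{equation}\label{eq:near}
|x^T(\Gamma-I)x|\le\epsilon|P_{\cC}x|^2,\qquad|x^T(\Gamma^+-I)x|\le2\epsilon|P_{\cC}x|^2,
\end{equation}
where $\Gamma^+$ is the Moore--Penrose inverse. Let $m_1\sim m$ and $m_2\sim m'$ be the codimensions of the spaces $\mathcal U$ and $\mathcal U'$ that define $\cB$. Put
\[
y=(I-P)(\omega+\Gamma^+Z^Te),\quad y^0=\omega+Z^Te,\quad S=\frac1{m_1}\sum_iy_i^{\otimes2},\quad S_0=\frac1m\sum_i(y_i^0)^{\otimes2}.
\]
Define $S'$ and $S_0'$ from the item blocks, with divisors $m_2$ and $m'$.

For a centered vector $x$ we have $E|Mx|^2\le\|\Cov(x)\|\,\|M\|^2\,{\rm rank}(M)$. We apply this to $e$ and to $\bA_*^{-1/2}\omega$, whose covariance is at most $I$. The matrix $ZP\Gamma^+Z^T=P_Z-Z(I-P)\Gamma^+Z^T$ has bounded norm and rank $o(m')$. The matrix $(I-P)(\Gamma^+-I)$ has norm at most $2\epsilon$ and rank $O(m')$. Therefore
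\begin{equation}\label{eq:small}
\begin{gathered}
|\bA_*^{-1/2}P\omega|^2+|ZP\Gamma^+Z^Te|^2+|\bA_*^{-1/2}(y-y^0)|^2=o_P(m'),\\
|\bA_*^{-1/2}P_{\cC}y|^2=O_P(m'),\qquad|\bA_*^{-1/2}y|^2=O_P(m).
\end{gathered}
\end{equation}
Since $ES_0\preceq CA_*$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:SS}
A_*^{-1/2}(S-S_0)A_*^{-1/2}=o_P(1),\quad\text{and likewise for items.}
\end{equation}

Put $\wt A=S\vee\sigma^2$ and $\wt A'=S'\vee\sigma^2$. These are admissible values of $A$ and $A'$, and tildes will denote the matrices built from them. By the fourth moment condition in (B2), w.h.p.\ $\Cov(u)\preceq2m^{-1}\sum u_i^{\otimes2}$. Hence $A_*\preceq4S_0+O_P(1)I$. With (\ref{eq:SS}) and the same bounds for items, this gives
\begin{equation}\label{eq:dom}
\bA_*\preceq O_P(1)\wt\bA.
\end{equation}
Finally put $\varrho=1+\tr(\wh A^{-1}\wt A)+\tr(\wh A'^{-1}\wt A')$, so that $\wt\bA\preceq\varrho\wh\bA$.

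\subsection{The Quadratic Form}

For every $\beta$ we can write $P_Z(Y-X\beta)=Zx_\beta$ with $(I-P)x_\beta=y$, because $\cB$ contains the constant subject vectors. Put $\pi=\bA^{-1}y\in\cB^\perp$ and $q=Z\Gamma^+\pi$, so that $Z^Tq=\pi$. By (\ref{eq:near}),
\[
|Zx_\beta|_V^2\ge2q^TZx_\beta-q^TVq=2\pi^Ty-\pi^T\bG\pi-\sigma^2\pi^T\Gamma^+\pi
\ge y^T\bA^{-1}y-2\epsilon|\bA^{-1/2}P_{\cC}y|^2.
\]
Together with (\ref{eq:small}) and (\ref{eq:dom}), this gives
\begin{equation}\label{eq:low}
|P_Z(Y-X\wh\beta)|^2_{\wh V}\ge y^T\wh\bA^{-1}y-\varrho\,o_P(m').
\end{equation}

For an upper bound, take any $x$ and put $\pi=\bA^{-1}x$. Then $Zx$ is the image of $(\bG^{1/2}\pi,\sigma Z\pi)$ under the matrix $[Z\bG^{1/2}\ \ \sigma I]$, whose product with its transpose is $V$. Hence
\[
|Zx|_V^2\le\pi^T\bG\pi+\sigma^2\pi^T\Gamma\pi.
\]
The right side is at most $2x^T\bA^{-1}x$ in general, and at most $(1+\epsilon)x^T\bA^{-1}x$ if $x\in\cB^\perp$.

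For $x\in\cC^\perp$ we have $VZx=Z\bA x$. So $|Zx|_V^2=x^T\bA^{-1}x$ on $\cC^\perp$, and $Z\cC^\perp$ is orthogonal to $Z\cC$ in the inner product given by $V^{-1}$. Take $x_{\beta^*}=\omega+\Gamma^+Z^Te$. Its component in $\cC$ is $P_{\cC}y+P\omega+P\Gamma^+Z^Te$. Applying the triangle inequality to this component only, and using (\ref{eq:small}), we obtain
\begin{equation}\label{eq:up}
|P_Z(Y-X\beta^*)|_V^2\le y^T\bA^{-1}y+o_P(m')\quad\text{whenever }\bA_*\preceq O_P(1)\bA.
\end{equation}

\subsection{The Determinant}

We have $\log\det V=N\log\sigma^2+\log\det(I+\bG^{1/2}\Gamma\bG^{1/2}/\sigma^2)$. Let $\Gamma_0$ equal $\Gamma$ on $\cB_0$ and $I$ on $\cB_0^\perp$. Then $(1-\epsilon)\Gamma_0\preceq\Gamma\preceq(1+\epsilon)\Gamma_0$, and both matrices equal $I$ on $\cC^\perp$. Replacing $\Gamma$ by $\Gamma_0$ thus changes the log-determinant by at most $2\epsilon\dim\cC=o(m')$, uniformly in $\bG$.

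The new determinant factors over $\cB^\perp$ and $\cB$. The first factor contributes $m_1\log\det(A/\sigma^2)+m_2\log\det(A'/\sigma^2)$. For the second, $\wt\bG\preceq\varrho(\wh\bG+\sigma^2I)$ and $\Gamma_0\preceq2I$ imply
\[
I+\Gamma_0^{1/2}\wt\bG\Gamma_0^{1/2}/\sigma^2\preceq3\varrho\,(I+\Gamma_0^{1/2}\wh\bG\Gamma_0^{1/2}/\sigma^2).
\]
Since $\dim\cB\cdot\log(3\varrho)\le\varrho\,o(m')$, it follows that
\begin{equation}\label{eq:det}
\log\frac{\det\wh V}{\det\wt V}\ge m_1\log\frac{\det\wh A}{\det\wt A}+m_2\log\frac{\det\wh A'}{\det\wt A'}-\varrho\,o(m').
\end{equation}

\subsection{Approximation of the Estimated Covariance Matrices}

Eigenvalue truncation is the classical solution of the balanced multivariate one-way problem (Anderson \textit{et al.}, 1986). We need a quantitative form. The matrix $\wt A-S$ is positive semi-definite, and on its range $\wt A^{-1}$ acts as $\sigma^{-2}I$. Since $\wh A^{-1}\preceq\sigma^{-2}I$, we have $\tr\{(\wt A^{-1}-\wh A^{-1})(\wt A-S)\}\ge0$. Therefore
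\[
\log\frac{\det\wh A}{\det\wt A}+\tr\{(\wh A^{-1}-\wt A^{-1})S\}\ge D_1\equiv\sum_{l=1}^d(\mu_l-\log\mu_l-1),
\]
where the $\mu_l$ are the eigenvalues of $\wh A^{-1}\wt A$. Define $D_2$ in the same way for items, and put $D=D_1+D_2$.

From $2\log\mu\le\mu$ we get $\varrho\le1+4d+2D$. Also $1/\mu_l\le e^{1+D}$ and $\wt A+\wt A'\preceq2\wt\Lambda$. Hence $\wh\Lambda\preceq2e^{1+D}\wt\Lambda$, and $\log\det\wh\Lambda-\log\det\wt\Lambda\le d(2+D)$.

Now compare either criterion at its minimizer with its value at $(\beta^*,\wt A,\wt A',\wh\sigma^2)$. Note that $y^T\bA^{-1}y=m_1\tr(A^{-1}S)+m_2\tr(A'^{-1}S')$. Inequalities (\ref{eq:low})--(\ref{eq:det}) give
\[
0\ge m_1D_1+m_2D_2-(1+D)\,o_P(m').
\]
Thus $D=o_P(1)$, so $\wh A=\{1+o_P(1)\}\wt A$ and $\wh A'=\{1+o_P(1)\}\wt A'$ in the positive semi-definite order. This proves (\ref{eq:mech}).

We may now apply (\ref{eq:up}) at $\wh\bA$. Since $\wh\beta$ minimizes the quadratic form, $|P_Z(Y-X\wh\beta)|^2_{\wh V}=O_P(m)$. The rescaling identity then gives $N={\rm RSS}/\wh\sigma^2+O_P(m)$, and so
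\begin{equation}\label{eq:s2}
\wh\sigma^2=E|e|^2/N+o_P(1).
\end{equation}

\subsection{Final Steps}

If $\tau$ does not depend on $m$, then either $s=s'=0$ or $\max(s,s')\to\infty$. By passing to subsequences, it suffices to treat the following three cases.

\medskip\noindent
\textit{Case 1: $s+s'\to\infty$.} We have $\sqrt N\,c^T(\wh\beta-\beta^*)=\sqrt N\,c^T(\bar u+\bar u')+O_P(1)$, with variance $s+s'+O(1)$. The standardized first term is asymptotically normal, by (B2) and Lyapunov's theorem. Also $c^TS_0c=s+o_P(s+s')$ and $c^TS_0'c=s'+o_P(s+s')$. Since $S\preceq\wt A\preceq S+\wh\sigma^2I$, equations (\ref{eq:mech}) and (\ref{eq:SS}) give $N\wh v/(s+s')\to1$ in probability. The conclusions of (b) follow.

\medskip
In the other two cases $s$ and $s'$ converge to finite limits. Put $g_i=c^Ty_i^0$, so that
\begin{equation}\label{eq:dec}
\sqrt N\,c^T(\wh\beta-\beta^*)=m^{-1/2}\sum_ig_i+\sqrt N\,c^T\bar u'.
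\end{equation}
The last term has variance $s'$. Let $\mathcal F$ be generated by $\eta_1,\dots,\eta_{m'}$. Given $\mathcal F$, the $g_i$ are independent and centered. By (B1) and (B2) their conditional variances are at least $|c|^2/K$. Given $\xi_i$, the sum $\sum_jX_{ij}^Te_{ij}$ has at most $k$ non-zero terms, which are independent and centered. Rosenthal's inequality and (B2) then give
\begin{equation}\label{eq:four}
E|A_*^{-1/2}y_i^0|^4\le C\quad\text{and}\quad Eg_i^4\le C.
\end{equation}
Put $\upsilon^2=m^{-1}\sum\Var(g_i\mid\mathcal F)$. Since $\sum E(g_i^4\mid\mathcal F)=O_P(m)$, Lyapunov's theorem shows that the conditional law of $m^{-1/2}\sum g_i/\upsilon$ converges to $N(0,1)$ in probability. Chebyshev's inequality and (\ref{eq:SS}) give $c^TSc/\upsilon^2\to1$ in probability.

\medskip\noindent
\textit{Case 2: $\min(s,s')\to0$.} The preceding paragraph holds equally with subjects and items interchanged, so suppose that $s'\to0$. By (\ref{eq:dec}), $\sqrt N\,c^T(\wh\beta-\beta^*)/(c^TSc)^{1/2}$ is asymptotically standard normal. By (\ref{eq:mech}), $N\wh v\ge\{1-o_P(1)\}c^TSc$. Hence $\liminf p_m\ge1-\alpha$.

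\medskip\noindent
\textit{Case 3: $\tau$ is additive and the errors have conditional covariance $\sigma_0^2I$.} Now $\upsilon^2=s+\sigma_0^2|c|^2$ is non-random. The last term of (\ref{eq:dec}) is $\mathcal F$-measurable and has a possibly degenerate normal limit. So (\ref{eq:dec}) is asymptotically normal, and its variance is $s+s'+\sigma_0^2|c|^2$.

Furthermore $E\{(y_i^0)^{\otimes2}\mid\mathcal F\}=k\Cov(u)+\sigma_0^2I$. By (\ref{eq:four}), Chebyshev's inequality and (\ref{eq:SS}),
\[
S=\{1+o_P(1)\}\{k\Cov(u)+\sigma_0^2I\},
\]
and likewise for $S'$. By (\ref{eq:s2}), $\wh\sigma^2\to\sigma_0^2$ in probability, so the truncation in (\ref{eq:mech}) is negligible. Thus $N\wh v=s+s'+\sigma_0^2|c|^2+o_P(1)$, which completes the proof.\qed

\section{Proofs of Lemmas}\label{sec:lempf}

\subsection{Proof of Lemma \ref{lem:rep}}

Put $H=E(X^TWX\mid\xi,\eta)$. Take $\kappa=\kappa'=C$ in the Gaussian case, and $\kappa=Ce^{K|u|}$, $\kappa'=Ce^{K|u'|}$ otherwise. These variables have moments of all orders. For large $C$, (A2) gives
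\[
(\kappa\kappa')^{-1}I\preceq H\preceq\kappa\kappa'I.
\]
For a triple $(a,a',\gamma)$ write $x=(a+a',\gamma)$. Consider the triples for which $E(a'/\kappa')=0$ and each of $E(|a|^2/\kappa)$, $E(|a'|^2/\kappa')$ and $E(x^THx)$ is finite. By the independence of $\xi$ and $\eta$,
\[
E(x^THx)\ge E\{|x|^2/(\kappa\kappa')\}\ge\{E(|a|^2/\kappa)+E(|a'|^2/\kappa')+|\gamma|^2\}/C.
\]
With Fatou's lemma, this shows that these triples form a Hilbert space with squared norm $E(x^THx)$. It also shows that $E(f^Ta)+E(f'^Ta')+f_B^T\gamma$ is a bounded linear functional. Let $(a,a',\gamma)$ be its Riesz representer.

Because $Ef=Ef'$, neither the functional nor the inner product changes when a constant is moved between the first two components of a test triple. We may therefore test against all bounded triples, and this gives the three equations of the lemma. The first of them is
\[
E(H_{AA}\mid\xi)\,a=f-E(H_{AA}a'+H_{AB}\gamma\mid\xi).
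\]
The Cauchy--Schwarz inequality gives $E(\kappa'|a'|)<\infty$. Hence $|a|\le C\kappa(|f|+\kappa)$, which has moments of all orders. The same holds for $a'$. The difference of two solutions has $E(x^THx)=0$, which proves uniqueness.\qed

\subsection{Proof of Lemma \ref{lem:sum}}

Let $O_{ij}$ indicate that cell $(i,j)$ is recorded. Given $\xi_i$, the variables $O_{ij}g_{ij}$ are independent. By Rosenthal's inequality and $k\ge1$, their centered sum has $p$th moment $O(k^{p/2})$. Part (a) follows on bounding the $p$th power of each maximum by the sum of $p$th powers and taking $p$ large.

For (b), the $mm'$ variables $O_{ij}g_{ij}/\rho-E(g\mid\xi_i)-E(g\mid\eta_j)$ are centered and uncorrelated, with variance at most $Eg^2/\rho$. Their average therefore has variance at most $Eg^2/N$.

For (c), collect the coefficients of $\Delta_i$, $\Delta_j'$ and $\delta$. Apply (a) to the entries of $X_A^Tw$, and the variance bound behind (b) to the centered entries of $X_B^Tw$. The claim follows because $k\le k'$ and $k\le m'$.\qed

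\subsection{Proof of Lemma \ref{lem:loss}}

We bound $\cL$ on one sphere and extend the bound by convexity, a standard device in high-dimensional estimation (B\"uhlmann \& van de Geer, 2011, Chapter 6).

Let $\Delta\in\cD$. By Jensen's inequality, the average of $h(\Delta_i+\Delta_j')$ over all $(i,j)$ is at least the average of $h(\Delta_i)$. By the first part of (\ref{eq:h}), it is then at least a quarter of the average of $h(\Delta_j')$. So the average of $h\{(\Delta_i+\Delta_j',\delta)\}$ is at least $J(\Delta)/6$. The second part of (\ref{eq:h}) and (A2) now give
\[
E\Big\{\sum_{\rm obs}h(t)\ \Big|\ \text{all }\xi_i,\eta_j\Big\}\ge NJ(\Delta)/(6K^3).
\]

Given the traits, the cells are independent. Apply (\ref{eq:LT}) on $\{J\le R\}$ to the $l$th observation of each cell, for each $l\le K$, taking $t=0$ for absent observations. Bound the right side by Lemma \ref{lem:sum}(c), with the random sign adjoined to $\zeta$. Since $\|\Delta\|_1\le C\sqrt R$, the sum $\sum h(t)$ differs from its conditional mean by
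\[
\Ot(N\sqrt{R/k})=\Ot(m^{1+\epsilon/2}),
\]
uniformly on $\{J\le R\}$. As $NR=m^{1+\epsilon}$, we conclude that w.h.p.
\begin{equation}\label{eq:rsc}
\sum_{\rm obs}h(t)\ge NR/C\quad\text{for all $\Delta\in\cD$ with }J(\Delta)=R.
\end{equation}

By Lemma \ref{lem:sum}(c) and (\ref{eq:proj}), w.h.p.\ $|\sum r_{ij}^Tt_{ij}|\le m^{1+5\epsilon/8}$ on $\{J\le R\}$. By Lemma \ref{lem:sum}(a) and (A3), w.h.p.\ $\ddot b(\theta^*)\ge m^{-\epsilon/4}$ for every observation. So (\ref{eq:B}) gives $\cL\ge-m^{1+\epsilon}$ on $\{J\le R\}$ and $\cL\ge m^{1+\epsilon/2}$ on $\{J=R\}$. Since $\cL$ is convex and $\cL(0)=0$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:post}}

Fix $\epsilon$ and $R$ as in Lemma \ref{lem:loss}. The statements below hold w.h.p., simultaneously for all maximizers.

\subsubsection*{Existence and a first concentration bound}

Let $\sigma_1^2=\sum|r_{ij}|^2/n_{\bullet\bullet}$ in the Gaussian case. This value maximizes $L_0$ and converges in probability to $\sigma_*^2$. Let $\sigma_1^2=1$ otherwise. Under the parameter value $(\beta^*,\Sigma_*,\Sigma_*',\sigma_1^2)$, the event that all $|U_i-u_i|$ and $|U_j'-u_j'|$ are at most $m^{-2}$ has probability at least $e^{-Cm\log m}$. On this event $|t|\le2Km^{-2}$ for each of the at most $Km^2$ observations, so $\cL=\Ot(1)$. The set
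\[
\Psi=\{\psi:L(\psi)\ge L_0(\sigma_1^2)e^{-Cm\log m}\}
\]
is therefore non-empty.

In the Gaussian case, Lemma \ref{lem:loss} and $m^{1+\epsilon}=o(N)$ show that every $\psi\in\Psi$ satisfies
\[
\log(\sigma^2/\sigma_1^2)+\{\sigma_1^2-o(1)\}/\sigma^2\le1+o(1).
\]
So $1/C\le\sigma^2\le C$ on $\Psi$. By Lemma \ref{lem:loss}, $e^{-\cL/\sigma^2}$ is bounded and vanishes at infinity on $\cD$. Under $E_\psi$ the vector $\Delta_1+\Delta_1'$ is normal, with covariance $\Sigma+\Sigma'$ and mean $\beta_A$ plus a constant. Hence $L(\psi)\to0$ as $|\beta|+\|\Sigma\|+\|\Sigma'\|\to\infty$ with $\sigma^2$ in this range. Since $L$ is continuous, $\Psi$ is compact and a maximizer exists.

Every maximizer has $E_{\wh\psi}e^{-\cL/\wh\sigma^2}\ge e^{-Cm\log m}$. With Lemma \ref{lem:loss} this gives
\begin{equation}\label{eq:tail}
\Pi(\|\Delta\|_R>x)\le e^{-mx}\quad\text{for all }x\ge1.
\end{equation}
Jensen's inequality gives
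\[
-m^{1+\epsilon}\le\Pi(\cL)\le\wh\sigma^2\log\Pi(e^{\cL/\wh\sigma^2})=-\wh\sigma^2\log E_{\wh\psi}e^{-\cL/\wh\sigma^2}\le Cm\log m.
\]

\subsubsection*{The covariance matrices}

We use the inequality behind the EM algorithm (Dempster \textit{et al.}, 1977). For $\Sigma$ with the same range as $\wh\Sigma$, let $\phi_\Sigma$ be the normal density on that range. By Jensen's inequality, replacing $\wh\Sigma$ by $\Sigma$ changes $\log L$ by at least $\sum_i\Pi[\log\{\phi_\Sigma(U_i)/\phi_{\wh\Sigma}(U_i)\}]$. This quantity cannot be positive, and that forces the equality in (\ref{eq:EM}).

By (\ref{eq:Delta}), $U_i-u_i-\Delta_i$ does not depend on $i$. So on $\{J\le R\}$, for every unit vector $x$,
\[
\frac1m\sum_i|x^TU_i|\ge\frac1{2m}\sum_i|x^T(u_i-\bar u)|-C\sqrt R\ge1/C.
\]
The last step uses the uniform law of large numbers and the non-singularity of $\Sigma_*$. With (\ref{eq:tail}), this gives $\wh\Sigma\succeq I/C$. The argument for $\wh\Sigma'$ is the same.

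\subsubsection*{Exclusion of large coordinates}

It remains to pass from $J$ to $\|\Delta\|_2^2$. We use a Peierls-type argument, in which all large blocks of $\Delta$ are reset at once. Put
\[
Q=\sum_iU_i^T\wh\Sigma^{-1}U_i+\sum_jU_j'^T\wh\Sigma'^{-1}U_j',\qquad\cG=\{J\le R,\ Q\le m^{1+2\epsilon}\}.
\]
Under $E_{\wh\psi}$ the variable $Q$ is chi-squared with $(m+m')d_A$ degrees of freedom. The density of $\Pi$ relative to that law is at most $\exp(Cm^{1+\epsilon})$. With (\ref{eq:tail}), this gives $\Pi(\cG^c)\le2e^{-m}$.

By Lemma \ref{lem:sum}(a), we may assume that $m^{-\epsilon}\le\ddot b(\theta^*)\le m^\epsilon$ for all observations, and that all $|u_i|$ and $|u_j'|$ are at most $m^\epsilon$. We may also assume that every subject satisfies
\begin{equation}\label{eq:row}
\sum_jX_{Aij}^TX_{Aij}\succeq kI/C,\qquad\sum_jn_{ij}\le Ck,\qquad\Big|\sum_jX_{Aij}^Tr_{ij}\Big|\le m^\epsilon\sqrt k,
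\end{equation}
and that every item satisfies the same bounds with $k'$.

Let $\cI$ be a non-empty set of subjects and items. Let $\cG_{\cI}$ be the part of $\cG$ on which exactly the blocks in $\cI$ have norm greater than one. If $\cG_{\cI}$ is non-empty, then $\cI$ contains at most a fraction $CR$ of the subjects and of the items. Fix the random effects outside $\cI$, and suppose that the resulting section of $\cG_{\cI}$ is non-empty.

Over this section the centering $\bar U'-\bar u'$ in (\ref{eq:Delta}) varies by at most $C\sqrt R$. This is because most of the $U_j'$ are fixed and $\|\Delta\|_1\le C\sqrt R$. Freeze the centering at its value at one point of the section. This redefines $\Delta$ without changing any $t_{ij}$. The blocks outside $\cI$ are now fixed and have norm at most one. The blocks in $\cI$ are translates of the free random effects. On the section they have norm at least $1/2$, and $J\le CR$.

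Let $\Delta$ lie in the section. Let $\wt\Delta$ be obtained from it by replacing the blocks in $\cI$ with arbitrary vectors of norm at most $1/m$. For a subject $i\in\cI$, sum over the observations on that subject and use (\ref{eq:h}), (\ref{eq:B}) and (\ref{eq:row}). Each item occurs at most $K$ times, so
\begin{align*}
\sum B(\theta^*,t)&\ge m^{-\epsilon}\Big\{\frac kCh(\Delta_i)-C\sum_{j=1}^{m'}h(\Delta_j')-Ck\,h(\delta)\Big\}\ge m^{-\epsilon}\Big(\frac kC|\Delta_i|-Cm'R\Big),\\
\sum B(\theta^*,\wt t\,)&\le Cm^\epsilon\sum\wt t^{\,2}\le Cm^\epsilon m'R.
\end{align*}
The same bounds hold for an item in $\cI$, with $(k',m)$ in place of $(k,m')$. By (A1),
\[
m'R/k=mR/k'\le m^{\epsilon-2\epsilon_0}\quad\text{and}\quad k'\ge k\ge m^{2\epsilon_0}.
\]
Each observation belongs to at most two members of $\cI$, and $B\ge0$. The change in the linear part of $\cL$ is controlled by the last bound in (\ref{eq:row}). Since $\epsilon<\epsilon_0/2$, we obtain
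\[
\cL(\Delta)-\cL(\wt\Delta)\ge m^{-\epsilon}\Upsilon/C,\qquad\text{where }\Upsilon=k\sum_{i\in\cI}|\Delta_i|+k'\sum_{j\in\cI}|\Delta_j'|.
\]

Next consider the change in $Q$. The bound on $Q$ provides a subject $i_0\notin\cI$ with $|\wh\Sigma^{-1}U_{i_0}|\le Cm^\epsilon$. Each reset effect $\wt U_i$ is within $Cm^\epsilon$ of $U_{i_0}$, so $|\wh\Sigma^{-1}\wt U_i|\le Cm^\epsilon$. Similarly
\[
|\wh\Sigma'^{-1}\wt U_j'|\le Cm^\epsilon\sqrt{m/m'}\le Cm^\epsilon k'/k.
\]
By convexity, $Q-\wt Q\ge-Cm^\epsilon\Upsilon/k$.

The density of $\Pi$ is proportional to $\exp(-\cL/\wh\sigma^2-Q/2)$. For large $m$, the ratio of its values at $\Delta$ and $\wt\Delta$ is therefore at most
\[
\exp\Big\{-m^\epsilon\Big(\sum_{i\in\cI}|\Delta_i|+\sum_{j\in\cI}|\Delta_j'|\Big)\Big\}.
\]
Integrate $\Delta$ over the section and $\wt\Delta$ over the product of balls of radius $1/m$, and then integrate over the fixed effects outside $\cI$. This gives
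\[
\Pi(\cG_{\cI})\le\Big(Cm^{d_A}\int_{|x|\ge1/2}e^{-m^\epsilon|x|}\,dx\Big)^{|\cI|}\le e^{-|\cI|m^\epsilon/4}.
\]
The sum over non-empty $\cI$ is at most $(1+e^{-m^\epsilon/4})^{2m}-1$.

Thus, outside an event of $\Pi$-probability at most $e^{-m^\epsilon/5}$, we have $J\le R$ and all blocks have norm at most one. In that case $\|\Delta\|_2^2\le CR$. The exceptional event contributes negligibly to $\Pi(\|\Delta\|_2^2)$, by the Cauchy--Schwarz inequality, (\ref{eq:tail}) and $\|\Delta\|_2\le Cm\|\Delta\|_R$. Hence $\Pi(\|\Delta\|_2^2)\le Cm^\epsilon/k$. Since $\epsilon$ can be taken arbitrarily small, the lemma follows.\qed

\section*{Additional References}

\bib Anderson, B.M., Anderson, T.W. \& Olkin, I. (1986). Maximum likelihood estimators and likelihood ratio criteria in multivariate components of variance. \textit{The Annals of Statistics}, \textbf{14}, 405--417.

\bib B\"uhlmann, P. \& van de Geer, S. (2011). \textit{Statistics for High-Dimensional Data}. Heidelberg: Springer.

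\bib Dempster, A.P., Laird, N.M. \& Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{39}, 1--38.

\bib Ledoux, M. \& Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Berlin: Springer.

\bib Newey, W.K. (1994). The asymptotic variance of semiparametric estimators. \textit{Econometrica}, \textbf{62}, 1349--1382.

\bib Rosenthal, H.P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \textit{Israel Journal of Mathematics}, \textbf{8}, 273--303.

\end{document}
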